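# Certifying Uniform OPE: The Offline Cost of Checking a Simulator in Time-Homogeneous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a model that evaluates every policy of a time-homogeneous MDP to accuracy $\epsilon$ takes about $H^2S/d_m\epsilon^2$ offline episodes. We ask how many episodes it takes to *check* a model supplied by someone else. A test must accept when the model's uniform offline policy evaluation (OPE) error is at most $\epsilon/\kappa$, and reject when it is at least $\epsilon$. We show that
$$\tilde O\Big(\frac{H^2}{d_m\epsilon^2}\Big(\sqrt S+\frac S\kappa\Big)\Big)$$
episodes suffice, apart from a higher order term. For long horizons we prove a lower bound that matches up to an arbitrarily small power of $S$. The corresponding factor for $\ell_1$ distribution testing is $\sqrt S+S/\kappa^2$. Thus uniform OPE behaves like $\ell_1$ density estimation for learning, but is polynomially harder for checking. The upper bound rests on a tolerant test for an arbitrary seminorm of a Gaussian mean, which we obtain by applying Pisier's $K$-convexity inequality to a posterior covariance.

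## 1 Introduction

In offline reinforcement learning, decisions are made from a fixed collection of logged episodes. A simulator of the environment is often available too, built from domain knowledge or from data that can no longer be accessed. Once policies are tuned inside the simulator, its accuracy on a few prespecified policies says little. The relevant quantity is its *uniform OPE error*
$$\mathcal E=\max_{\pi}\big\|Q_1^\pi-Q_{0,1}^\pi\big\|_\infty ,\tag{1}$$
where $Q^\pi$ and $Q_0^\pi$ are the values in the environment and in the simulator.

Yin and Wang (2021) study this error when the simulator is estimated from the $n$ logged episodes. Two scales appear in their work:
$$\epsilon_l=\sqrt{\frac{H^2}{nd_m}},\qquad \epsilon_g=\sqrt{\frac{H^2S}{nd_m}}.$$
The first governs policies near the empirical optimum, and the second governs the class of all policies. Their lower bound at scale $\epsilon_g$ comes from a reduction to $\ell_1$ density estimation.

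A supplied simulator may be far more accurate than $\epsilon_g$. Comparing its values with those of the empirical MDP cannot establish this in general, since the comparison is itself uncertain by $\epsilon_g$. This leads to our question:

> *Can offline data certify a uniform OPE error that they are too few to achieve, and how small an error can they certify?*

They can. To leading order, the data provide a valid upper confidence bound of size
$$\mathcal E+\mathcal E^{1/3}\epsilon_g^{2/3}+\sqrt{\epsilon_l\epsilon_g}.$$
The analogy with the $\ell_1$ distance predicts the smaller middle term $\mathcal E^{1/2}\epsilon_g^{1/2}$. We show that this prediction fails, and that $1/3$ is the correct exponent for long horizons.

### 1.1 Related works

**Uniform OPE.** The problem was introduced by Yin, Bai and Wang (2021) and developed for stationary transitions by Yin and Wang (2021). Ren et al. (2021) give nearly horizon-free bounds for plug-in evaluation and planning. These papers analyze a model fitted to the data. For checking another model, this approach needs $\tilde O(H^2S/d_m\epsilon^2)$ episodes whatever the slack $\kappa$. We know of no earlier bound for tolerant testing of (1) that improves on it.

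**Verification in RL.** Dann et al. (2019), Wagenmaker and Pacchiano (2023) and Ariu et al. (2025) certify or test the performance of one policy at a time. Wolfer and Kontorovich (2020) test whether a Markov chain equals a reference chain. Such a test does not solve our problem, because very different kernels can have the same values (Grimm et al., 2020), and these must be accepted.

**Tolerant testing.** Testing identity of a distribution on $S$ points in $\ell_1$ needs about $\sqrt S/\epsilon^2$ samples (Paninski, 2008). Estimating the distance needs about $S/(\epsilon^2\log S)$ (Valiant and Valiant, 2011). Canonne et al. (2022) determine the tradeoff between the two, which for $\epsilon\le1/\kappa$ is $\tilde\Theta((\sqrt S+S/\kappa^2)/\epsilon^2)$. These results use the fact that the $\ell_1$ distance is a sum over coordinates. The functional (1) has no such form.

### 1.2 Our contribution

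**Checking is cheaper than learning.** For every simulator and every horizon, the factor $S$ in the leading term can be replaced by $\sqrt S+S/\kappa$, while the dependence on the horizon remains $H^2$ (Theorem 4.1 and Corollary 4.2).

**Checking is harder than $\ell_1$ testing.** The term $S/\kappa$ is necessary, up to a factor $S^\eta$, once $H\gtrsim\kappa^{2+\eta}$ (Theorem 3.1). At $\kappa=S^{1/4}$, for example, distribution testing has already reached $S^{1/2}$, while checking a simulator still costs about $S^{3/4}$.

**Posterior splitting.** Our main tool is a tolerant test for a general seminorm of a Gaussian mean (Proposition A.3). It applies to a matrix with many rows, allows errors in different rows to cancel, and depends only logarithmically on the number of rows.

Our results are information-theoretic, and we make no claim of computational efficiency.

## 2 Problem setup

**Episodic MDPs.** The environment has $S$ states, $A$ actions, horizon $H$, an unknown stationary kernel $P$ and a known reward $r(s,a)\in[0,1]$. The simulator has the same reward and a known stationary kernel $P_0$. We write $Q_h^\pi,V_h^\pi$ for values under $P$ and $Q_{0,h}^\pi$ for values under $P_0$. The maximum in (1) runs over all deterministic non-stationary policies.

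**Offline setting.** We observe $n$ independent episodes from an unknown behavior policy $\mu$ and an unknown initial distribution $d_1$. The triple $(P,\mu,d_1)$ is called an *instance*.

**Assumption 2.1 (Coverage).** For a known $d_m>0$, every pair $(s,a)$ satisfies
$$\frac1H\sum_{h=1}^H\mathbb P(s_h=s,a_h=a)\ge d_m.$$

The letters $c,C$ denote universal positive constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

### 2.1 Checking a simulator

**Definition 2.2.** An *$(\epsilon_1,\epsilon_2)$-test* with error $\delta$ is a randomized function of the data with the following property on every instance satisfying Assumption 2.1. It accepts with probability at least $1-\delta$ if $\mathcal E\le\epsilon_1$, and rejects with probability at least $1-\delta$ if $\mathcal E\ge\epsilon_2$.

For $\kappa\in[2,\infty]$, let $n^\star(\epsilon,\kappa)$ be the least $n$ for which every $(P_0,r)$ admits an $(\epsilon/\kappa,\epsilon)$-test with error $1/3$.

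As an example, take $H=2$ and give every state one action of reward $1$ and one of reward $0$, as in Yin and Wang (2021). Then $\mathcal E=\frac12\max_{s,a}\|P(\cdot|s,a)-P_0(\cdot|s,a)\|_1$, so checking is $\ell_1$ testing.

| Task | Factor multiplying $H^2/d_m\epsilon^2$, for small $\epsilon$ |
|---|---|
| Learn a model, then compare values | $S$ |
| Check the two-step example (Canonne et al., 2022) | $\sqrt S+S/\kappa^2$ |
| Check any simulator (Corollary 4.2) | at most $\sqrt S+S/\kappa$ |
| Worst simulator, long horizon (Theorem 3.1) | at least $\sqrt S+S^{1-\eta}/\kappa$ |

## 3 Statistical hardness of checking a simulator

**Theorem 3.1 (Minimax lower bound).** Let $0<\epsilon\le H/200$ and $0<d_m\le1/(SAH)$.

(a) If $S\ge8$, $A\ge2$ and $H\ge36$, then for every $\kappa\in[2,\infty]$,
$$n^\star(\epsilon,\kappa)\ge c\,\frac{H^2\sqrt S}{d_m\epsilon^2}.$$

(b) For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that, if $S,A\ge C_\eta$, $\kappa\ge2$ and $H\ge C_\eta\kappa^{2+\eta}$, then
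$$n^\star(\epsilon,\kappa)\ge\frac1{C_\eta}\cdot\frac{H^2S^{1-\eta}}{\kappa\,d_m\epsilon^2}.$$

*Proof sketch.* One row of $P_0$ is perturbed, with random signs, on a hidden set $\mathcal T$ containing about a $1/\kappa$ fraction of the next states. The perturbation has the same size under both hypotheses. Only the distribution of $\mathcal T$ differs.

We generate $\mathcal T$ on a forest by repeatedly keeping the children that lie on the graph of a random polynomial. The two hypotheses use different leading coefficients. Their low order statistics agree, so the data cannot separate them. Yet every set of one type meets every set of the other in only about a $1/\kappa$ fraction of its elements.

The MDP makes this difference matter. A policy can use the perturbed row repeatedly, and can exit to a rewarding state from a set of next states that it chooses. If it chooses a set of the alternative type, it can keep retrying until it lands there. If it chooses a richer set, additional states force it to exit early. A policy can therefore collect all of an alternative perturbation, but only a $1/\kappa$ fraction of a null perturbation. Appendix B gives the full proof. ∎

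## 4 Near-optimal checking via posterior splitting

### 4.1 The linearized plug-in estimator

We use part of the data to form an empirical kernel $\hat P$ and expand every $Q_1^\pi$ to first order around it. Let $\theta\in\mathbb R^{SA\times S}$ be $P-\hat P$, with each entry divided by its noise level. Up to a remainder $\tilde O(HS/nd_m)$, the error $\mathcal E$ is a maximum of absolute values of known affine functions of $\theta$.

The linear parts of these functions define a seminorm $\|\cdot\|$. By the law of total variance, after rescaling by $\tilde O(\epsilon_l)$ it is bounded by the largest Euclidean norm of a row. This is the only property of the seminorm that we use. The remaining data are converted into a Gaussian observation of $\theta$.

### 4.2 Main results

Fix $\delta\in(0,1/3]$ and let $\iota=C_0\log(nHSA/\delta)$, where $C_0$ is a large universal constant.

**Theorem 4.1 (Tolerant test).** For every $(P_0,r)$, every $n\ge1$ and every $\epsilon_1\ge0$, there is an $(\epsilon_1,\epsilon_2)$-test with error $\delta$ and
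$$\epsilon_2=\epsilon_1+C\iota^5\left[\Big(\epsilon_1\frac{H^2S}{nd_m}\Big)^{1/3}+\sqrt{\frac{H^2\sqrt S}{nd_m}}+H\Big(\frac S{nd_m}\Big)^{2/3}\right].$$

**Corollary 4.2 (Episode complexity).** For $\kappa\in[2,\infty]$ and $0<\epsilon\le H$,
$$n^\star(\epsilon,\kappa)=\tilde O\left(\frac{H^2}{d_m\epsilon^2}\Big(\sqrt S+\frac S\kappa\Big)+\frac S{d_m}\Big(\frac H\epsilon\Big)^{3/2}\right).$$
The first term dominates when $\epsilon\le H/\min\{\kappa^2,S\}$.

In this range of $\epsilon$, and under the conditions of Theorem 3.1, the bound is tight up to logarithms for $\kappa\ge\sqrt S$. For smaller $\kappa$ it is tight up to logarithms and a factor $S^\eta$.

The thresholds need not be chosen in advance.

**Corollary 4.3 (Certificate).** For every $(P_0,r)$ there is a statistic $U$ such that, on every instance satisfying Assumption 2.1, with probability at least $1-\delta$,
$$\mathcal E\le U\le2\mathcal E+\tilde O\Big(\mathcal E^{1/3}\epsilon_g^{2/3}+\sqrt{\epsilon_l\epsilon_g}+H(S/nd_m)^{2/3}\Big).$$

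### 4.3 Posterior splitting

We first explain the idea for a single row, with an observation $X=\theta+Z$ and $Z\sim\mathcal N(0,I_S)$. By the minimax theorem, the test may depend on a prior over null parameters, provided that it rejects every alternative.

The support of this prior has a small diameter $\Delta$ in the seminorm, though its Euclidean diameter may be huge. Let $\bar\theta$ be the posterior mean and $\Gamma=\mathbb E(\theta-\bar\theta)(\theta-\bar\theta)^\top$. Pisier's inequality implies
$$\mathbb E\|\Gamma Z\|\lesssim\Delta\log S .$$

Now split the space according to whether the eigenvalues of $\Gamma$ exceed a threshold $\gamma$.

- Above the threshold, the noise has seminorm $\tilde O(\Delta/\gamma)$. A fresh observation is therefore already an accurate estimate in these directions.
- Below the threshold, the posterior mean has Euclidean error about $\sqrt{\gamma S}$ under the prior. A quadratic statistic on fresh data verifies this down to the scale $S^{1/4}$, whether or not the prior is correct.

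Balancing $\Delta/\gamma$ against $\sqrt{\gamma S}$ gives a verified error of $(\Delta S)^{1/3}+S^{1/4}$.

With many rows there is a further difficulty. The covariance bounds each row only in expectation, while the seminorm responds to the worst row. We cannot test rows separately, because their errors may cancel under the null. Instead we reveal the observation gradually and average the splittings over time. A large error in a row would be detected quickly, so it can persist for only a small fraction of the time (Lemma A.2).

## 5 Conclusion and Future Works

Offline data can certify a simulator at an accuracy well beyond what they could learn. For long horizons, the price of tolerance is $S/\kappa$, compared with $S/\kappa^2$ for distributions. Two directions remain open.

**Short horizons and low accuracy.** Theorem 3.1(b) needs $H\gtrsim\kappa^{2+\eta}$, and we have not determined the rate for shorter horizons. We also do not know whether the last term in Theorem 4.1 is necessary, or whether the loss $S^\eta$ can be made logarithmic.

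**Computation.** Our test comes from a minimax argument and maximizes over all policies. It would be useful to know which tradeoffs are attainable in polynomial time.

# Appendix

## A Proof of the upper bound

### A.1 The Gaussian problem

Identify $\mathbb R^d$ with $\mathbb R^{J\times S}$, where $d=JS$. Write $x_i\in\mathbb R^S$ for row $i$ of $x$, and $|\cdot|$ for the Euclidean norm. For a $d\times d$ matrix $G$, let $G^{(i)}$ be the $S\times d$ matrix of the map $x\mapsto(Gx)_i$. In this subsection, $\iota$ is any number at least $\max\{1,\log(2d)\}$.

Fix a seminorm satisfying
$$\|x\|\le\max_i|x_i|.\tag{2}$$
For a standard Gaussian vector $Z$, define $\ell(G)=(\mathbb E\|GZ\|^2)^{1/2}$. This is a seminorm in $G$, and
$$\ell(GG')\le\ell(G)\|G'\|_{\rm op}.\tag{3}$$
Indeed, if $\|G'\|_{\rm op}\le1$, then $Z$ has the law of $G'Z$ plus an independent centered Gaussian, and Jensen's inequality applies.

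**Lemma A.1.** Let $\nu$ be a prior whose support is finite and has $\|\cdot\|$-diameter at most $\Delta$. Let $\theta\sim\nu$, $X=\theta+Z/\sqrt\tau$ and $\bar\theta(X)=\mathbb E[\theta|X]$. Then $\Gamma=\mathbb E(\theta-\bar\theta)(\theta-\bar\theta)^\top$ satisfies
$$\ell(\Gamma)\le C\iota\Delta/\sqrt\tau.$$

*Proof.* The error $\theta-\bar\theta$ is uncorrelated with $X-\bar\theta$, which is a function of $X$. Hence
$$\Gamma=\mathbb E(\theta-\bar\theta)(\theta-X)^\top=\tau^{-1/2}\,\mathbb E_\theta\,\mathbb E_Z\big[f_\theta(Z)Z^\top\big],$$
where $f_\theta(z)=\bar\theta(\theta+z/\sqrt\tau)-\theta$. The posterior mean lies in the convex hull of the support, so $\|f_\theta\|\le\Delta$ everywhere. Apply Lemma C.1 for each $\theta$ and use convexity of $\ell$. ∎

Next consider the observation $Y_t=t\theta+W_t$, where $W$ is a standard Brownian motion in $\mathbb R^d$. Its posterior process is stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

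**Lemma A.2 (Posterior splitting).** Let $\nu$ be as in Lemma A.1, let $\gamma>0$, and put $D=\gamma S+\iota\sqrt S$. There is a randomized rule that maps $(Y_t)_{t\le3}$ to a vector $\theta'$ and a symmetric matrix $0\preceq R\preceq I$ such that:

1. For every observed path, $\ell(I-R)\le C\iota\Delta/\gamma$.
2. If $\theta\sim\nu$, then with probability at least $1-Cde^{-\iota}$,
$$\max_i|R^{(i)}(\theta-\theta')|\le C\iota^2\sqrt D.$$

*Proof.* **Step 1: construction.** Choose a power of two $T\in[\sqrt S,2\sqrt S)$. We use times $t\in\{0,1/T,\dots,1-1/T\}$ and scales $\tau\in\{1,1/2,1/4,\dots,1/T\}$. Let $\mathcal F_t$ be the filtration of $Y$, and define
$$X_{t,\tau}=\frac{Y_{t+\tau}-Y_t}\tau,\qquad \bar\theta_{t,\tau}=\mathbb E[\theta\mid\mathcal F_t,X_{t,\tau}],$$
$$\Gamma_{t,\tau}=\mathbb E\big[(\theta-\bar\theta_{t,\tau})(\theta-\bar\theta_{t,\tau})^\top\mid\mathcal F_t\big],\qquad G_t=\sum_\tau\tau\,\Gamma_{t,\tau}.$$
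Expectations refer to the prior $\nu$. Bayes' formula defines these quantities for every path.

Let $R_t$ be the orthogonal projection onto the eigenspaces of $G_t$ with eigenvalue at most $\gamma$. Put $R=\frac1T\sum_tR_t$, and draw $\theta'$ from the posterior given $\mathcal F_3$.

Lemma A.1, applied to the posterior at time $t$, gives
$$\ell(G_t)\le C\iota\Delta\sum_\tau\sqrt\tau\le C\iota\Delta.$$
We can write $I-R_t=G_tG'$ with $\|G'\|_{\rm op}\le1/\gamma$. Part 1 follows from (3) and convexity.

**Step 2: observable error estimates.** Let $\theta\sim\nu$. For each $t,\tau,i$, define
$$e_{t,\tau,i}=\big|R_t^{(i)}(\theta-\bar\theta_{t,\tau})\big|^2,\qquad \hat e_{t,\tau,i}=\big|R_t^{(i)}(X_{t+\tau,\tau}-\bar\theta_{t,\tau})\big|^2-\frac{\|R_t^{(i)}\|_F^2}{\tau}.$$
Since $R_t\Gamma_{t,\tau}R_t\preceq(\gamma/\tau)I$, we have $\mathbb E[e_{t,\tau,i}\mid\mathcal F_t]\le\gamma S/\tau$. Given $\theta$ and $\mathcal F_{t+\tau}$, the vector $X_{t+\tau,\tau}$ has law $\mathcal N(\theta,I/\tau)$. Lemma C.2 therefore gives
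$$\mathbb E[(\hat e_{t,\tau,i})_+\mid\mathcal F_t]\le3D/\tau.\tag{4}$$
With probability at least $1-Cde^{-\iota}$, we also have, for all $t,\tau,i$,
$$e_{t,\tau,i}\le2\hat e_{t,\tau,i}+16\iota\sqrt S/\tau,\qquad |R_t^{(i)}(Y_2-Y_1-\theta)|\le\sqrt S+\sqrt{2\iota}.\tag{5}$$
The first inequality is from Lemma C.2. The second is Gaussian concentration, since $Y_2-Y_1-\theta$ is independent of $R_t$.

The pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law. So (5) also holds with $\theta'$ in place of $\theta$, with the same probability.

**Step 3: few times have large estimated error.** Fix $\tau$ and $i$, and call $t$ *bad* if $\hat e_{t,\tau,i}>D/\tau^2$. This event is $\mathcal F_{t+2\tau}$-measurable. By (4), its conditional probability given $\mathcal F_t$ is at most $3\tau$.

Divide the times into residue classes modulo $2\tau$. There are at most $2\tau T$ classes, each of size at most $1/\tau$. By successive conditioning, the number $b$ of bad times in one class satisfies
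$$\mathbb E\,e^{b}\le\big(1+3\tau(e-1)\big)^{1/\tau}\le e^6.$$
Apply Markov's inequality and a union bound over classes, scales and rows. With probability at least $1-Cde^{-\iota}$, the fraction of bad times is at most $2\tau(\iota+6)$ for every $\tau$ and $i$.

**Step 4: averaging.** Work on the events of Steps 2 and 3. Fix $i$ and let $\rho_t=|R_t^{(i)}(\theta-\theta')|$. If $t$ is not bad at scale $\tau$, the first part of (5) and the triangle inequality give
$$\rho_t\le2\sqrt{18D}/\tau\le9\sqrt D/\tau.$$
Consequently, at every scale,
$$\frac1T\#\{t:\rho_t>9\sqrt D/\tau\}\le2\tau(\iota+6).$$
The second part of (5) gives $\rho_t\le C\sqrt{S\iota}$ for every $t$. Summing over dyadic ranges of $\rho_t$,
$$\frac1T\sum_t\rho_t\le9\sqrt D+\sum_\tau\frac{18\sqrt D}\tau\cdot2\tau(\iota+6)+C\sqrt{S\iota}\cdot\frac{2(\iota+6)}T\le C\iota^2\sqrt D.$$
The left side bounds $|R^{(i)}(\theta-\theta')|$, which proves part 2. ∎

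We now verify the Euclidean error on fresh data. This device is familiar from adaptive confidence sets (Robins and van der Vaart, 2006).

**Proposition A.3.** Suppose that $F:\mathbb R^d\to\mathbb R$ satisfies, for all $x,y$,
$$|F(x)-F(y)|\le\|x-y\|\le F(x)+F(y).\tag{6}$$
Let $a>0$, and let $\nu$ be finitely supported on $\{F\le a\}$. There is a randomized test based on one draw from $\mathcal N(2\theta,I)$ with the following guarantees, each holding with probability at least $1-Cde^{-\iota}$:

- It accepts when $\theta\sim\nu$.
- It rejects any fixed $\theta$ with $F(\theta)\ge a+C\iota^3\big((aS)^{1/3}+S^{1/4}\big)$.

*Proof.* Let $Y_4$ be twice the observation, and fill in $(Y_t)_{t\le4}$ with an independent Brownian bridge. By (6), Lemma A.2 applies with $\Delta=2a$. Take $\gamma=(\Delta^2/S)^{1/3}$, so that $\Delta/\gamma=\sqrt{\gamma S}=(\Delta S)^{1/3}$.

Let $b_1$ and $b_2$ be the bounds in parts 1 and 2 of that lemma, with the constant enlarged so that $b_2^2\ge16\iota\sqrt S$. Then
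$$\omega:=3b_2+b_1+\sqrt{2\iota}\le C\iota^3\big((aS)^{1/3}+S^{1/4}\big).$$
Using the fresh observation $X=Y_4-Y_3=\theta+Z$, compute
$$\hat\theta=R\theta'+(I-R)X,\qquad \hat e_i=|R^{(i)}(X-\theta')|^2-\|R^{(i)}\|_F^2.$$
Accept if and only if $\max_i\hat e_i\le2b_2^2$ and $F(\hat\theta)\le a+\omega$.

Put $e_i=|R^{(i)}(\theta-\theta')|^2$. By (2), the map $z\mapsto\|(I-R)z\|$ is 1-Lipschitz. For every $\theta$, Lemma C.2 and Gaussian concentration give, with probability at least $1-Cde^{-\iota}$,
$$|\hat e_i-e_i|\le\frac{e_i+b_2^2}2\ \text{ for all }i,\qquad \|(I-R)Z\|\le b_1+\sqrt{2\iota}.$$
On this event, passing the first check implies $e_i\le5b_2^2$ for all $i$. Since
$$\hat\theta-\theta=R(\theta'-\theta)+(I-R)Z,$$
it also implies $\|\hat\theta-\theta\|\le\omega$. Acceptance therefore forces $F(\theta)\le a+2\omega$, which proves the rejection guarantee.

If $\theta\sim\nu$, Lemma A.2 gives $\max_ie_i\le b_2^2$ with the stated probability. The first check then passes, and $F(\hat\theta)\le F(\theta)+\omega\le a+\omega$. ∎

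### A.2 Linearizing the uniform OPE error

We return to the value of $\iota$ from Section 4.2. Index state-action pairs by $i$ and next states by $j$, so that $J=SA$. Suppose that $\hat P$ is formed from $N$ independent draws from each row, and that
$$\beta:=400\iota\sqrt{HS/N}\le1/2.\tag{7}$$
Define
$$u_{ij}=\hat P_{ij}+\frac\iota N,\qquad \theta_{ij}=\frac{\sqrt N\,(P_{ij}-\hat P_{ij})}{200\iota\sqrt{u_{ij}}}.$$
By Bernstein's inequality, with probability at least $1-2de^{-\iota}$, every entry satisfies $|P_{ij}-\hat P_{ij}|\le\sqrt{2P_{ij}\iota/N}+\iota/N$. This implies
$$P_{ij}\le4u_{ij},\qquad |P_{ij}-\hat P_{ij}|\le4\sqrt{u_{ij}\iota/N}\qquad\text{for all }i,j.\tag{8}$$

The next lemma combines the total variance argument of Azar et al. (2013) with a higher order expansion of the kind used by Li et al. (2020).

**Lemma A.4.** Let $\sigma=400\iota\sqrt{H^3/N}$ and $\zeta=2\beta^2H$. There are a seminorm and a function $F$, determined by $(\hat P,P_0,r)$, that satisfy (2) and (6). For every $P$ satisfying (8),
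$$|\sigma F(\theta)-\mathcal E|\le\zeta.$$

*Proof.* Fix a deterministic policy $\pi$. For a signed, time-dependent reward $f$, write $\hat Q_h^\pi[f]$ and $\hat V_h^\pi[f]$ for its values under $\hat P$. Put $|f|_\pi=\max_{h,i}\hat Q_h^\pi[|f|](i)$, and let $\hat{\mathbb E}$ denote expectation under $(\hat P,\pi)$ from any starting step and pair.

The law of total variance and the Markov property give
$$\hat{\mathbb E}\sum_h\operatorname{Var}_{\hat P_{s_h,a_h}}\big(\hat V^\pi_{h+1}[f]\big)\le\hat{\mathbb E}\Big(\sum_h|f_h|\Big)^2\le2\,\hat{\mathbb E}\sum_h|f_h|\sum_{t\ge h}|f_t|\le2|f|_\pi^2.$$
For $x\in\mathbb R^d$, define a new reward
$$(\mathsf T_x^\pi f)_h(i)=\frac{200\iota}{\sqrt N}\sum_jx_{ij}\sqrt{u_{ij}}\,\Big(\hat V^\pi_{h+1}[f](j)-\hat P_i\hat V^\pi_{h+1}[f]\Big).$$
Cauchy–Schwarz bounds its absolute value by
$$\frac{200\iota}{\sqrt N}\,|x_i|\,\Big(\operatorname{Var}_{\hat P_i}\big(\hat V^\pi_{h+1}[f]\big)+\frac{4S\iota}N|f|_\pi^2\Big)^{1/2}.$$
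By (7), $4HS\iota/N\le2$. A second application of Cauchy–Schwarz, along the trajectory, yields
$$|\mathsf T_x^\pi f|_\pi\le400\iota\sqrt{H/N}\;\max_i|x_i|\;|f|_\pi.\tag{9}$$

Now set
$$\|x\|=\frac1\sigma\max_\pi\big\|\hat Q_1^\pi[\mathsf T_x^\pi r]\big\|_\infty,\qquad F(x)=\frac1\sigma\max_\pi\big\|\hat Q_1^\pi[r+\mathsf T_x^\pi r]-Q_{0,1}^\pi\big\|_\infty.$$
Property (2) follows from (9) and $|r|_\pi\le H$. Property (6) follows from linearity in $x$ and the triangle inequality.

The rows of $P-\hat P$ sum to zero, so $(\mathsf T_\theta^\pi f)_h=(P-\hat P)\hat V_{h+1}^\pi[f]$. Subtracting the Bellman equations gives $Q^\pi[f]=\hat Q^\pi[f]+Q^\pi[\mathsf T_\theta^\pi f]$. Since $(\mathsf T_\theta^\pi)^H=0$, iteration gives
$$Q_1^\pi=\sum_{k\ge0}\hat Q_1^\pi\big[(\mathsf T_\theta^\pi)^kr\big].$$
Under (8), each row satisfies $|\theta_i|\le\sqrt S$. By (9), the terms with $k\ge2$ contribute at most $H\sum_{k\ge2}\beta^k\le\zeta$. ∎

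### A.3 From counts to Gaussians

We use rejection sampling to pass between statistical models, in the spirit of Brennan et al. (2018) and Lou et al. (2024).

**Lemma A.5.** Let $\lambda_0\ge0$ and $U\ge\iota\ge4$ be known, and put $\varsigma=100\iota\sqrt U$. There is a randomized map from $\lceil4\iota\rceil$ independent $\operatorname{Poi}(\lambda)$ variables to $\mathbb R$ with the following property. If $\lambda\le4U$ and $|\lambda-\lambda_0|\le4\sqrt{U\iota}$, its output is within total variation $5e^{-\iota}$ of $\mathcal N(\vartheta,1)$, where $\vartheta=(\lambda-\lambda_0)/\varsigma$.

*Proof.* For each count $k$, draw an independent $g\sim\mathcal N(0,1)$. Discard it unless $(g,k)$ belongs to
$$\mathcal B=\{|g|\le2\sqrt\iota,\ |k-\lambda_0|\le20\sqrt{U\iota}\}.$$
On $\mathcal B$, keep it with probability
$$e^{-1}(1+g/\varsigma)^ke^{-g\lambda_0/\varsigma}\le e^{-1+g(k-\lambda_0)/\varsigma}\le1.$$
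Output the first $g$ that is kept, or zero if there is none.

Let $\varphi$ be the standard normal density. The subprobability density of a kept pair is
$$e^{-1+\vartheta^2/2}\,\varphi(g-\vartheta)\;\mathbb P\big(\operatorname{Poi}(\lambda_g)=k\big)\,\mathbf 1_{\mathcal B},\qquad \lambda_g=\lambda(1+g/\varsigma)_+.$$
Thus a kept pair has the law of $g\sim\mathcal N(\vartheta,1)$ and $k\sim\operatorname{Poi}(\lambda_g)$, conditioned on $\mathcal B$.

We have $|\vartheta|\le1/25$. For $|g|\le2\sqrt\iota$, we also have $\lambda_g\le5U$ and $|\lambda_g-\lambda_0|\le5\sqrt{U\iota}$. Gaussian and Poisson tail bounds show that the unconditioned law gives $\mathcal B$ probability at least $1-4e^{-\iota}$. Each trial therefore succeeds with probability at least $1/4$, and all trials fail with probability at most $e^{-\iota}$. ∎

### A.4 Proof of Theorem 4.1

Let $m=nd_m$ and $N=\lfloor mH/(22\iota)\rfloor$. If (7) fails, then $m\le C\iota^3S$. The stated $\epsilon_2$ then exceeds $H$, and always accepting is a valid test. So assume (7).

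**Reduction to a prior.** There are finitely many possible datasets. Identify a test with its vector of acceptance probabilities. The tests that accept every instance with $\mathcal E\ge\epsilon_2$ with probability at most $\delta$ form a compact convex set $\Phi$.

It suffices to find, for each finitely supported prior on null instances, a member of $\Phi$ whose average acceptance probability is at least $1-\delta$. The minimax theorem then gives a member of $\Phi$ that works for any prescribed finite set of null instances. Compactness gives one that works for all of them. Fix such a prior.

**Independent transitions.** Realize the episodes by drawing an infinite i.i.d. list from each row of $P$, and reading the next unused entry at each visit. The number of visits to a pair is a sum of $n$ independent variables in $[0,H]$, with total mean at least $mH$. By Chernoff's bound, it is at least $mH/2$ except with probability $e^{-m/8}\le e^{-\iota}$.

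Use the first $N$ entries of each list for $\hat P$. Then take $\lceil4\iota\rceil$ further batches with independent $\operatorname{Poi}(N)$ sizes. Except with probability $e^{-\iota}$ per pair, this uses at most $11\iota N\le mH/2$ entries. Reject if a required entry was not observed. At a cost of $2SAe^{-\iota}$ in probability, we may therefore analyze the test on the infinite lists.

On these lists, the next-state counts in the batches are independent $\operatorname{Poi}(NP_{ij})$ variables, independent of $\hat P$. Apply Lemma A.5 to each entry, with $\lambda_0=N\hat P_{ij}$ and $U=Nu_{ij}$. Given any $(P,\hat P)$ satisfying (8), the resulting vector is within total variation $5de^{-\iota}$ of $\mathcal N(2\theta,I)$.

**The test.** Under the fixed prior, let $\nu$ be the conditional law of $\theta$ given $\hat P$ and the event (8). Reject if this conditioning event has probability zero. By Lemma A.4, $\nu$ is finitely supported on $\{F\le a\}$, where $a=(\epsilon_1+\zeta)/\sigma$. Run the test of Proposition A.3.

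Under the prior, the resulting test accepts with probability at least $1-Cde^{-\iota}\ge1-\delta$. With the same probability, it rejects any fixed instance satisfying
$$\mathcal E\ge\epsilon_1+2\zeta+C\iota^3\Big[\big((\epsilon_1+\zeta)\sigma^2S\big)^{1/3}+\sigma S^{1/4}\Big].$$
Substituting $\sigma^2\le C\iota^3H^2/m$ and $\zeta\le C\iota^3HS/m$, and using $S\le m$, proves the theorem. ∎

### A.5 Proof of the corollaries

For Corollary 4.2, take $\epsilon_1=\epsilon/\kappa\le\epsilon/2$ and choose $n$ so that each of the three remaining terms in Theorem 4.1 is at most $\epsilon/6$.

For Corollary 4.3, run the tests with $\epsilon_1=H2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$, each with error $\delta/(2+\log_2n)$. Let $U$ be the minimum of $H$ and the thresholds $\epsilon_2$ of all accepting tests. With probability at least $1-\delta$, no test errs. Then $U\ge\mathcal E$, and the test with the smallest $\epsilon_1\ge\mathcal E$ accepts. This threshold satisfies $\epsilon_1\le\max\{2\mathcal E,H/n\}$, which gives the stated bound. ∎

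## B Proof of the minimax lower bound

The paired random perturbations below follow Paninski (2008). Graphs of polynomials are a standard source of sets with small intersections (Nisan and Wigderson, 1994).

### B.1 The hard instances

**A random set of leaves.** Fix integers $B\ge1$, $k\ge0$ and $L\ge2$, and a prime $q>L$. Take $B$ rooted trees of depth $k$. Every internal node has $q^2$ children, labeled by $(x,y)\in\mathbb F_q^2$.

Let $\mathcal P_1$ be the polynomials over $\mathbb F_q$ of degree less than $L$, and let $\mathcal P_0=x^L+\mathcal P_1$. The graphs of a member of $\mathcal P_0$ and a member of $\mathcal P_1$ share at most $L$ points.

A *selection of type $b\in\{0,1\}$* starts by selecting every root. Each selected internal node $v$ independently draws $f_v$ uniformly from $\mathcal P_b$ and selects the $q$ children on its graph. The set $\mathcal T$ of selected leaves has size $Bq^k$.

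**The simulator.** Put $K=2k+3$. There is a hub, an absorbing dead state, and an absorbing goal. The reward is $1$ at the goal and $0$ elsewhere. The remaining states lie in layers $1,\dots,K-1$ and have deterministic actions.

- *Return lane.* There is one state $o_j$ in each layer, with $o_1\to\dots\to o_{K-1}\to\text{hub}$. To *quit* from layer $j$ means to move to $o_{j+1}$.
- *Entries.* Each leaf $v$ has two states $v^+,v^-$ in layer 1. Each can move to $v$ or quit.
- *Nodes.* A node at depth $j$ is a state in layer $2+2(k-j)$. A root moves to the goal. The child $(x,y)$ of $v$ can move to any gate $(v,f)$ with $f(x)=y$.
- *Gates.* For each internal node $v$ and each $f\in\mathcal P_1$, the gate $(v,f)$ lies one layer before $v$. It can move to $v$ or quit.
- *Audits.* For each internal node $v$ and each unordered pair of distinct $f,f'\in\mathcal P_1$, a path starts in layer 1 and advances one layer per step. It ends with a choice between $(v,f)$ and $(v,f')$. No state on this path can quit.

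Put $\lambda=K/H$ and $w=\lambda/(Bq^k)$. One action at the hub, called *launch*, has the following transition probabilities under $P_0$.

| Destination | Probability |
|---|---|
| Each entry $v^\pm$ | $w$ |
| The first state of each audit | $\lambda/B$ |
| Dead state | $\lambda$ |
| $o_1$ | the remainder |

All other hub actions lead to the dead state. Elsewhere, spare actions duplicate existing ones, and spare states are absorbing.

For $k\ge1$, there are at most $Bq^{2k+2L}$ audits, so the construction is valid if
$$S\ge4KBq^{2k+2L},\qquad A\ge q^{L-1},\qquad H\ge12Kq^{2k+2L}.\tag{10}$$
For $k=0$ there are no gates or audits, and $S\ge3B+5$, $A\ge2$, $H\ge36$ suffice. In both cases $\lambda\le1/12$.

**The environment.** Let $\alpha=200\epsilon/H\le1$. Given a selection, draw independent uniform signs $\xi_v$ for $v\in\mathcal T$. The kernel $P$ equals $P_0$, except that for $v\in\mathcal T$ a launch reaches $v^\pm$ with probability $w(1\pm\alpha\xi_v)$.

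### B.2 The uniform OPE error under the two hypotheses

**Lemma B.1.** Every selection of type 1 gives $\mathcal E\ge\epsilon$.

*Proof.* Consider the following policy.

- At the hub it launches.
- An entry continues exactly when its probability was raised.
- A selected child of $v$ moves to $(v,f_v)$.
- A gate $(v,f)$ continues exactly when $v$ is selected and $f=f_v$.
- Each audit chooses a gate that quits. This is possible because at most one gate of each node continues.

Each launch leads to the dead state with probability $\lambda$. It leads to the goal with probability $p$, where $p=\lambda$ under $P_0$ and $p=(1+\alpha)\lambda$ under $P$. Otherwise it returns to the hub after $K$ steps.

Couple the models through independent uniform variables, one per launch. A variable in $[0,p]$ means the goal, and one in $[1-\lambda,1]$ means the dead state. Reaching the goal within $j$ launches under $P_0$ then implies reaching it under $P$.

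The goal is reached only under $P$ if one of the first $j$ variables lies in $(\lambda,(1+\alpha)\lambda]$ and the others lie in $((1+\alpha)\lambda,1-\lambda)$. For $j\le1/\lambda$, this event has probability at least
$$j\alpha\lambda(1-3\lambda)^{1/\lambda}\ge j\alpha\lambda/32.$$
Start with a launch at step 1. At each step $t>H/2$, the number of elapsed cycles $j=\lfloor(t-1)/K\rfloor$ lies in $[1/(3\lambda),1/\lambda]$. The two values therefore differ by at least $(H/2)(\alpha/96)\ge\epsilon$. ∎

**Lemma B.2.** Every selection of type 0 gives $\mathcal E\le200\epsilon(L/q)^k$.

*Proof.* Fix any deterministic non-stationary policy $\pi$ and consider a launch at step $h$. If $h+K>H$, every next state has value zero. Otherwise, call a state in layer $j$ *on* if following $\pi$ from that state at step $h+j$ reaches the goal at step $h+K$.

Let $n_v$ be the number of gates of $v$ that are on, and put $z=\sum_v\binom{n_v}2$. An audit whose two gates are both on is itself on. Under $P_0$, the probability $p_h$ that this launch does not return to the hub thus satisfies
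$$p_h\ge\lambda+z\lambda/B=\frac\lambda B(B+z).\tag{11}$$

Let $a_j$ count the selected nodes at depth $j$ that are on. A child that is on must point to a gate that is on, and then its parent is on. Each gate can be used by at most $L$ selected children, because its polynomial lies in $\mathcal P_1$ while $f_v\in\mathcal P_0$. Using $n_v\le1+\binom{n_v}2$, we get
$$a_{j+1}\le L\Big(a_j+\sum_{v\text{ at depth }j}\binom{n_v}2\Big).$$
Since $a_0=B$, it follows that $a_k\le L^k(B+z)$.

All entries that are on have one common value, and all other entries have another. These values differ by at most $H$. An entry $v^\pm$ can be on only if $v$ is on. Hence, by (11),
$$\big|(P-P_0)_{\rm launch}V_{h+1}^\pi\big|\le H\alpha w\,a_k\le H\alpha(L/q)^k\,p_h.$$
Finally, the Bellman equations give
$$Q_1^\pi-Q_{0,1}^\pi=\mathbb E_{P_0}^\pi\sum_h(P-P_0)_{s_h,a_h}V_{h+1}^\pi.$$
Only launches contribute. At most one launch in an episode fails to return, so the expected sum of $p_h$ over the contributing launches is at most 1. This proves the bound from every initial pair. ∎

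### B.3 The two hypotheses are indistinguishable

Suppose we observe $\operatorname{Poi}(N)$ independent launches. Given the kernel, the counts at different destinations are independent. Let $\Lambda$ be the likelihood ratio, relative to $P_0$, of the two counts at a selected leaf, averaged over its sign.

The likelihood ratios of $\operatorname{Poi}(u(1+a))$ and $\operatorname{Poi}(u(1+b))$ relative to $\operatorname{Poi}(u)$ have inner product $e^{uab}$. Therefore
$$\mathbb E_{P_0}\Lambda^2=\cosh(2Nw\alpha^2)=:1+\rho.\tag{12}$$

**Lemma B.3.** If $k\ge1$ and $\rho\le1/(8qk)$, the laws of the counts under random selections of types 0 and 1 are within total variation $B\sqrt{k(2\rho)^L}$.

*Proof.* Let $\Lambda_j^b$ be the likelihood ratio of the counts below a selected node of height $j$, under type $b$. Define
$$1+s_j=\mathbb E_{P_0}(\Lambda_j^b)^2,\qquad 1+t_j=\mathbb E_{P_0}\Lambda_j^0\Lambda_j^1,$$
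so that $s_0=t_0=\rho$. The recursion below shows that $s_j$ does not depend on $b$.

In the product of two independent selections, a child contributes a factor different from 1 only if both select it. The difference of two independent polynomials of the same type is uniform on $\mathcal P_1$. For different types it is, up to sign, uniform on $\mathcal P_0$. Writing $Z_b$ for the number of zeros in $\mathbb F_q$ of a uniform member of $\mathcal P_b$, we obtain
$$1+s_{j+1}=\mathbb E(1+s_j)^{Z_1},\qquad 1+t_{j+1}=\mathbb E(1+t_j)^{Z_0}.$$

For $l\le L$, interpolation gives $\mathbb E\binom{Z_b}l=\binom qlq^{-l}$ for both types. For $l>L$, this expectation is zero for type 0 and $\binom qlq^{-L}$ for type 1. With $\psi(u)=\sum_{l=1}^L\binom qlq^{-l}u^l$, the recursions become
$$t_{j+1}=\psi(t_j),\qquad s_{j+1}=\psi(s_j)+q^{-L}\sum_{l>L}\binom qls_j^l.$$
If $qs_j\le1$, the last term is at most $s_j^L$. Also, $\psi(u)\le u+u^2$ and $\psi'(u)\le e^u$ on $[0,1]$. Induction gives $0\le t_j\le s_j\le\rho+8j\rho^2\le2\rho$ for $j\le k$, and
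$$s_{j+1}-t_{j+1}\le e^{2\rho}(s_j-t_j)+(2\rho)^L.$$
Thus $s_k-t_k\le2k(2\rho)^L$. The total variation distance for one tree is
$$\tfrac12\mathbb E_{P_0}|\Lambda_k^0-\Lambda_k^1|\le\tfrac12\sqrt{2(s_k-t_k)}\le\sqrt{k(2\rho)^L}.$$
Summing over the $B$ independent trees proves the lemma. ∎

### B.4 Proof of Theorem 3.1

**The logged data.** Let $d_1$ be uniform. At step 1, the behavior policy launches from the hub with probability $SHd_m\le1/A$, and otherwise chooses uniformly among the remaining hub actions. At other states it acts uniformly. After step 1 it never launches.

Every pair is used at step 1 with probability at least $Hd_m$, so Assumption 2.1 holds. The number of launches is $N'\sim\operatorname{Bin}(n,Hd_m)$, and all other rows are common to the instances.

The dataset can therefore be simulated from $N''\sim\operatorname{Poi}(N)$ launches unless $N'>N''$. That event has probability at most
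$$\mathbb EN'\cdot\mathbb E\frac1{N''+1}\le\frac{nHd_m}N.$$
Suppose the two Poisson mixtures are within total variation $1/10$. For $n\le N/(100Hd_m)$, the two average error probabilities of any test then sum to at least $0.88$. Hence
$$n^\star(\epsilon,\kappa)\ge\frac N{100Hd_m}.\tag{13}$$

**Part (a).** Take $k=0$ and $B=\lfloor(S-5)/3\rfloor$. Under the null let $P=P_0$. Under the alternative, perturb all $B$ leaves, so that $\mathcal E\ge\epsilon$ by Lemma B.1.

Choose $N$ with $Nw\alpha^2=1/(10\sqrt B)$. By (12), the $\chi^2$-divergence is
$$(1+\rho)^B-1\le e^{0.02}-1,$$
so the total variation distance is below $1/10$. Since $N=H\sqrt B/(30\alpha^2)$, (13) proves (a).

**Part (b).** If $\kappa\ge S^{1/2-\eta}$, the claim follows from (a). Otherwise, set $L=\lceil8/\eta\rceil$ and fix a prime $q\ge L^{8/\eta}$. Let $k$ be the least integer with $(q/L)^k\ge200\kappa$. By Lemmas B.1 and B.2, type 0 gives $\mathcal E\le\epsilon/\kappa$ and type 1 gives $\mathcal E\ge\epsilon$.

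From here on, implied constants depend only on $\eta$. Since $q/L\ge q^{1-\eta/8}$,
$$q^k\lesssim\kappa^{1+\eta/4},\qquad K\lesssim\log\kappa,\qquad Kq^{2k+2L}\lesssim\kappa^{2+\eta}\le S^{1-\eta}.$$
For $C_\eta$ large enough, the choice $B=\lfloor S/(4Kq^{2k+2L})\rfloor$ is positive and satisfies (10).

Choose $N$ with $Nw\alpha^2=S^{-\eta/2}/4$. Then $\rho\le S^{-\eta}/4$, which is at most $1/(8qk)$ for $S\ge C_\eta$. Lemma B.3 bounds the total variation distance by $S\sqrt k\,S^{-4}\le1/10$. Finally,
$$N=\frac{S^{-\eta/2}Bq^kH}{4K\alpha^2}\gtrsim\frac{S^{1-\eta/2}H^3}{K^2q^k\epsilon^2}\gtrsim\frac{S^{1-\eta/2}H^3}{\kappa^{1+\eta}\epsilon^2}\ge\frac{S^{1-\eta}H^3}{\kappa\epsilon^2}.$$
Substituting into (13) proves (b). ∎

## C Assisting lemmas

**Lemma C.1 (Pisier's $K$-convexity inequality).** For every seminorm on $\mathbb R^d$, every bounded measurable $f:\mathbb R^d\to\mathbb R^d$, and $Z\sim\mathcal N(0,I_d)$,
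$$\ell\big(\mathbb E[f(Z)Z^\top]\big)\le C\log(2d)\,\big(\mathbb E\|f(Z)\|^2\big)^{1/2}.$$

For norms, this is the bound on the Gaussian $K$-convexity constant of a $d$-dimensional space (Pisier, 1989, Chapter 2, combined with John's theorem). For seminorms, apply it in the quotient by the kernel.

**Lemma C.2 (Estimating a squared length).** Let $x\in\mathbb R^S$, $\tau>0$ and $\iota\ge1$, and let $G$ be an $S\times d$ matrix with $\|G\|_{\rm op}\le1$. Put
$$\hat e=|x+GZ/\sqrt\tau|^2-\|G\|_F^2/\tau.$$
Then $\mathbb E\hat e_+\le2|x|^2+3\sqrt S/\tau$. Moreover, with probability at least $1-4e^{-\iota}$,
$$\big|\hat e-|x|^2\big|\le\tfrac12|x|^2+8\iota\sqrt S/\tau.$$

*Proof.* We have
$$\hat e-|x|^2=\frac{2\langle x,GZ\rangle}{\sqrt\tau}+\frac{|GZ|^2-\|G\|_F^2}{\tau}.$$
This variable is centered, with variance at most $4|x|^2/\tau+2S/\tau^2$. The expectation bound follows from Cauchy–Schwarz.

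Except with probability $2e^{-\iota}$, the linear term has absolute value at most $2|x|\sqrt{2\iota/\tau}\le|x|^2/2+4\iota/\tau$. The matrix $G^\top G$ has at most $S$ nonzero eigenvalues, each at most 1. By Lemma 1 of Laurent and Massart (2000), the quadratic term has absolute value at most $(2\sqrt{S\iota}+2\iota)/\tau$, except with probability $2e^{-\iota}$. Adding these bounds completes the proof. ∎
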